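# Order-Optimal Source Seeking with Mobile Agents in Unknown Three-Dimensional Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long a mobile agent needs to find a static source whose particles are carried by an unknown flow. The search space is a three-dimensional periodic box of side $L$. The flow is any smooth, incompressible, time-dependent velocity field that is no faster than the agent. The source has known strength $s\le 1$, its particles have unit diffusivity and mean lifetime $1\le\tau\le L^3$, and the agent observes only Poisson counts. We propose an algorithm that neither models nor measures the flow and that, with probability one, eventually stays within unit distance of the source. For $\tau\le L$, its expected search time is $O(L^3/(s\tau))$. For every flow, this is within an absolute constant of the best Bayesian policy that knows the entire flow and has a uniform prior on the source. As $s\to0$ and $\tau/L\to0$, that optimal time is $(1+o(1))L^3/(s\tau)$, uniformly over flows. For $\tau\ge L$, mixing can hide the source among its own old particles. The worst-case optimal time is then of order $L^{3/2}\tau^{1/2}/s$, and the same algorithm attains this order. The order bounds extend to weak background signals and to teams of up to $L/\log^2L$ agents.

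**Keywords:** Source Seeking, Olfactory Search, Turbulent Transport, Mobile Robots

## 1. Introduction

A robot looking for a chemical leak receives occasional detections of particles that the wind has carried away from the source. In a turbulent flow, these particles form patches that stretch, split, and drift. The signal then has many local maxima, changes while the robot explores it, and produces no detection at most measurements.

Bayesian algorithms are a standard response to sparse detections. They include infotaxis (Vergassola et al., 2007) and the max probability algorithm, which Mishra et al. (2023) proved to converge almost surely on finite search spaces. That guarantee leaves two questions open. First, it does not say how long the search takes or how long it must take. Second, it assumes a time-independent field drawn from a known prior. In an actual flow, the field depends on the whole history of the velocity. Search in such flows has been studied numerically (Heinonen et al., 2024, 2025), but we know of no guarantee that holds for arbitrary flows and improves on scanning every location. Appendix A reviews further work.

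We answer both questions for three-dimensional advection and diffusion in a periodic box of side $L$, with a flow no faster than the agent. Our method, the *sweep-and-refine algorithm*, samples cubes along random straight flights, discards the silent cubes, and subdivides the others.

The algorithm rests on a property of three dimensions. For a source of strength $s$, the particles of age comparable to $r$ contribute a total signal of order $sr$, provided $r$ does not exceed their lifetime. By an estimate of Nash (1958), no incompressible flow can keep the intensity of this signal above order $sr^{-1/2}$. Its most compact arrangement is thus a ball of radius about $\sqrt r$, and a flight through that ball expects only $O(s)$ detections. A flow can move the signal, but it cannot confine the detections to a few lucky flights.

With $\tau$ denoting the particle lifetime, our contributions are the following.

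- We prove convergence and bound the expected search time for every flow in this class, allowing a weak multimodal background and several agents.
- Without background and for $\tau\le L$, we show that the Bayes-optimal time of one agent under a uniform prior has order $L^3/(s\tau)$ for every flow. Knowing the flow is therefore worth at most a constant factor. When $s\to0$ and $\tau/L\to0$, this factor tends to one.
- For longer lifetimes or more background, we construct flows that mask the source even from an agent who knows them. They show that our bound has the optimal worst-case order.

Section 2 states the model, Section 3 describes the algorithm, and Section 4 gives the guarantees. Section 5 concludes. The proofs are in Appendices B to E.

## 2. Problem formulation

The search space is $\mathbb X=(\mathbb R/L\mathbb Z)^3$ with $L\ge16$, and $\rho$ denotes its distance. A *flow* is a smooth field $u:\mathbb R\times\mathbb X\to\mathbb R^3$ with $\nabla\cdot u=0$ and $|u|\le1$. Particles move according to $dX_t=u(t,X_t)\,dt+\sqrt2\,d\beta_t$, where $\beta$ is a standard Brownian motion. Thus, units are chosen so that the diffusivity and the speed bound equal one.

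Let $p_a(t;\theta,x)$ be the density at time $t$ of a particle released from $\theta$ at time $t-a$. A source at $\theta$ whose particles have mean lifetime $\tau$ produces the detection rate

$$R_\theta(t,x)=sG_\theta(t,x)+B(t,x),\qquad G_\theta(t,x)=\int_0^\infty e^{-a/\tau}p_a(t;\theta,x)\,da .$$

Here $s$ combines the emission rate and the sensitivity of the sensor, and $B$ is a background signal. For a constant wind and $B=0$, this is the periodic version of the three-dimensional model of Vergassola et al. (2007). We make the following assumption throughout.

**Assumption 1.** *We have $0<s\le1$ and $\tau\ge1$. The background is measurable, $0\le B\le s$, and $\int B(t,x)\,dx\le sm$ for all $t$, where $b:=\tau+m\le L^3$.*

There are $k\ge1$ agents with fixed initial locations. They know their own locations and share their measurements. At each step $n\ge1$, every agent moves a distance of at most one. An agent at $x$ then records a Poisson measurement with mean $R_\theta(n,x)$, conditionally independently of all other measurements. At $x=\theta$, the rate and the measurement are infinite.

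The flow and the background do not react to the agents. Random flows with arbitrary correlations in space and time are covered by conditioning on their realization.

We define the *search time* as

$$N=\#\{n\ge1:\text{ some agent is at distance greater than }1\text{ from }\theta\text{ at step }n\}.$$

If $N<\infty$, all agents eventually stay in the unit ball around the source. Our benchmark $\mathrm{OPT}(u,B)$ is the infimum of $\mathbf E[N]$ when $\theta$ is uniform on $\mathbb X$. The infimum is over all policies, including those that know every parameter, the background, and the past and future of the flow.

The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. We write $f\asymp g$ when $cg\le f\le Cg$.

## 3. The sweep-and-refine algorithm

The algorithm takes $L$, $s$, and $k$ as inputs. It uses a large integer constant $A$ and the threshold $\nu=C_1s$, where $C_1$ is the absolute constant of Lemma 1. It works with dyadic cubes of side $r\in\{L/8,L/16,\dots\}$ with $r\ge1$. For a cube $Q$ of side $r$, we write $jQ$ for the concentric cube of side $jr$.

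**Probes.** To *probe* $Q$, an agent starts at its center and independently draws $Z$ uniformly from $5Q$ and $W$ uniformly from the unit ball of $\mathbb R^3$. It takes exactly $\lceil5r\rceil$ steps to reach $Z$. It then measures at $Z+iW$ for $i=1,\dots,\lfloor r\rfloor$ and takes exactly $\lceil6r\rceil$ steps to return. Measurements taken on the way out and back are ignored. A probe lasts at most $14r$ steps.

**Schedules.** A *job* is a probe or a single measurement at a prescribed point. Each job begins and ends at one *site*. Suppose jobs of total duration $J$ are located at $d$ sites. Splitting $\mathbb X$ into $\lceil d^{1/3}\rceil^3$ equal cubes and visiting them in snake order gives a route of length at most $CLd^{2/3}$ through the sites (cf. Few, 1955). We cut the resulting sequence of jobs and trips into $k$ pieces of nearly equal duration.

During the first $\lceil L\rceil$ steps, each agent goes to the first site of its piece, or to any site if its piece is empty. It then performs its jobs and waits at its last site until all agents are done. All trips follow shortest paths. The duration $\Lambda$ of this schedule is known in advance and satisfies

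$$\Lambda\le C\Big(L+\frac{J+Ld^{2/3}}{k}\Big).\tag{1}$$

**Attempts.** An *attempt* refines a family of cubes down to unit size and then keeps testing the surviving locations. It either fails or runs forever. Each refinement level begins with a random delay, which prevents a patch of signal from following the agents from cube to cube.

**Algorithm 1** Attempt on a family $\mathcal C_0$ of $n_0$ dyadic cubes of side $r_0$

1. For $j=0,1,\dots$, with $r_j=2^{-j}r_0$:
   - Schedule $M_j=\lceil A(j+1)r_j/s\rceil$ probes of each cube in $\mathcal C_j$, and let $\Lambda$ be the duration.
   - Wait for a common delay uniform on $\{1,\dots,\Lambda\}$, then execute the schedule.
   - Let $\mathcal K_j$ be the set of cubes whose probes produced at least one detection.
   - If $\mathcal K_j=\emptyset$ or $|\mathcal K_j|>A^2(j+1)^32^jn_0$, fail.
   - If $r_j<2$, go to step 2. Otherwise, split each cube of $\mathcal K_j$ into eight to form $\mathcal C_{j+1}$.
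2. Split each remaining cube into $A^3$ equal cubes, and call their centers *candidates*.
3. For rounds $i=1,2,\dots$:
   - Schedule and take $\lceil Ai/s\rceil$ measurements at each candidate.
   - Discard the candidates whose average measurement in this round is below $2\nu$.
   - If no candidate remains, fail.

The sweep-and-refine algorithm runs an attempt on all dyadic cubes of side $r_0=L/8$. After each failure, it halves $r_0$ if $r_0\ge2$ and runs a new attempt on all dyadic cubes of side $r_0$.

## 4. Search time guarantees

Our bounds involve the length

$$\ell=\min\Big\{\tau,\ \sqrt{L^3/b}\Big\}.$$

Assumption 1 gives $\ell\ge1$. Also $\ell\le L$, because $\ell^3\le\tau L^3/b\le L^3$. To interpret $\ell$, note that a region of size $r\le\tau$ around the source holds a signal of order at least $sr$. An average region of that size holds at most order $sbr^3/L^3$. Thus, $\ell$ is the largest scale at which the source is sure to stand out.

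### 4.1 Matching bounds

**Theorem 1.** *Let $A$ be a sufficiently large absolute constant. For every flow, background, and source location, the sweep-and-refine algorithm satisfies*

$$\mathbf E[N]\le C\Big(\frac{L^3}{ks\ell}+L\log^2L\Big).$$

*In particular, almost surely, all agents eventually stay within distance one of the source.*

**Theorem 2.**

*(a) For every flow and background, $\mathrm{OPT}(u,B)\ge cL^3/(ks\tau)$.*

*(b) For all $L$, $\tau$, and $m$, there is a flow $u$ such that, with $B\equiv sm/L^3$, we have $\mathrm{OPT}(u,B)\ge cL^3/(ks\ell)$.*

When $k\le L/\log^2L$, the first term in Theorem 1 dominates, since $s\ell\le L$. This gives the following.

**Corollary 1.** *Let $k\le L/\log^2L$. If $\tau^2(\tau+m)\le L^3$, then*

$$\mathrm{OPT}(u,B)\asymp\frac{L^3}{ks\tau}\quad\text{for every flow and background.}$$

*Otherwise,*

$$\sup_{u,B}\mathrm{OPT}(u,B)\asymp\frac{L^{3/2}(\tau+m)^{1/2}}{ks}.$$

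*In both cases, the sweep-and-refine algorithm achieves this order or better at every source location, without knowing $u$, $B$, $\tau$, or $m$.*

For comparison, testing every unit cell takes order $L^3/(ks)$ steps. Without background, the worst-case order improves with the lifetime until $\tau\asymp L$ and deteriorates afterwards.

### 4.2 The leading constant

For a weak source in a large search space, the flow does not affect the leading constant either.

**Theorem 3.** *Let $k=1$, $B=0$, and $m=0$. For every $\epsilon>0$, there is $\delta>0$ such that, if $s\le\delta$ and $\tau\le\delta L$, then every flow satisfies*

$$(1-\epsilon)\frac{L^3}{s\tau}\le\mathrm{OPT}(u,0)\le(1+\epsilon)\frac{L^3}{s\tau}.$$

*The upper bound is achieved at every source location by a policy that depends only on $L$, $s$, $\tau$, and $\epsilon$.*

## 5. Conclusion

We determined the worst-case order of the time needed to find a static source in a bounded incompressible flow on a three-dimensional periodic box. An algorithm that ignores the flow attains this order. When old particles and background cannot mask the source, the algorithm is also within a constant of the Bayes-optimal policy for each individual flow, under a uniform prior.

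The uniform prior matters for this last conclusion. An agent that starts inside the plume may gain much more from a model. We have not optimized the constants, and our results do not cover obstacles, moving sources, or the planar model simulated by Mishra et al. (2023). The planar case is a natural next question, since a single flight through a compact planar patch can collect many detections.

## References

D. G. Aronson. Non-negative solutions of linear parabolic equations. *Annali della Scuola Normale Superiore di Pisa*, 22(4):607–694, 1968.

N. Atanasov, J. Le Ny, and G. J. Pappas. Distributed algorithms for stochastic source seeking with mobile robot networks: Technical report. arXiv:1402.0051, 2014.

E. Balkovsky and B. I. Shraiman. Olfactory search at high Reynolds number. *Proceedings of the National Academy of Sciences*, 99:12589–12593, 2002.

M. Carbone and L. Piro. Learning backward transport for source localization. arXiv:2607.26892, 2026.

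L. Few. The shortest path and the shortest road through $n$ points. *Mathematika*, 2:141–144, 1955.

Y. Gong, S. He, and A. Kiselev. Random search in fluid flow aided by chemotaxis. arXiv:2107.02913, 2021.

J. Haupt, R. M. Castro, and R. Nowak. Distilled sensing: Adaptive sampling for sparse detection and estimation. *IEEE Transactions on Information Theory*, 57(9):6222–6235, 2011.

R. A. Heinonen, L. Biferale, A. Celani, and M. Vergassola. Optimal trajectories for Bayesian olfactory search in turbulent flows: The low information limit and beyond. arXiv:2409.11343, 2024.

R. A. Heinonen, L. Biferale, A. Celani, and M. Vergassola. Exploring Bayesian olfactory search in realistic turbulent flows. arXiv:2502.21258, 2025.

J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*. Springer, second edition, 2003.

B. O. Koopman. The theory of search. II. Target detection. *Operations Research*, 4(5):503–531, 1956.

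A. Loisy and C. Eloy. Searching for a source without gradients: How good is infotaxis and how to beat it. *Proceedings of the Royal Society A*, 478:20220118, 2022.

Y. Ma, R. Garnett, and J. Schneider. Active search for sparse signals with region sensing. In *AAAI Conference on Artificial Intelligence*, 2017.

V. Mishra, R. Astudillo, P. Frazier, and F. Zhang. Provably-convergent Bayesian source seeking with mobile agents in multimodal fields. 2023.

J. Nash. Continuity of solutions of parabolic and elliptic equations. *American Journal of Mathematics*, 80:931–954, 1958.

E. Rolf, D. Fridovich-Keil, M. Simchowitz, B. Recht, and C. Tomlin. A successive-elimination approach to adaptive robotic sensing. arXiv:1809.10611, 2018.

G. I. Taylor. Dispersion of soluble matter in solvent flowing slowly through a tube. *Proceedings of the Royal Society A*, 219:186–203, 1953.

M. Vergassola, E. Villermaux, and B. I. Shraiman. 'Infotaxis' as a strategy for searching without gradients. *Nature*, 445:406–409, 2007.

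M. Wang, Q. Zheng, and L. Chen. STAR: Sensing transport across regions for robotic gas source localization. arXiv:2612.05331, 2026.

D. Wei. Diffusion and mixing in fluid flow via the resolvent estimate. *Science China Mathematics*, 64:507–518, 2021. Result numbers refer to arXiv:1811.11904.

## Appendix A. Additional related work

The physics community has studied search times for particular plume models. Balkovsky and Shraiman (2002) analyze several strategies for a model with a known mean wind. Loisy and Eloy (2022) compare infotaxis numerically with near-optimal policies, and bound the optimum between the travel distance and the cost of an exhaustive search. Heinonen et al. (2024, 2025) obtain likelihoods from simulations of turbulence. Recent methods learn the backward transport (Carbone and Piro, 2026) or measure fluxes across the boundaries of regions (Wang et al., 2026). Our algorithm uses neither training data nor wind measurements.

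Rigorous results in robotics mostly concern fields that do not change in time. Stochastic gradient methods are analyzed through convergence to critical points (Atanasov et al., 2014). The closest finite-time result is that of Rolf et al. (2018), who identify the strongest emitters by successive elimination, with constant emission rates and a known sensing model. In mathematical biology, Gong et al. (2021) study hitting times of a diffusing, chemotactic agent in a shear flow.

Several of our tools are established. Discarding silent regions and refining the rest is familiar from adaptive sensing (Haupt et al., 2011; Ma et al., 2017). The exponential law behind Theorem 3 parallels the random search formula of Koopman (1956). Lemma 6 is a discrete version of the Hellinger process argument (Jacod and Shiryaev, 2003). The masking flow exploits shear dispersion (Taylor, 1953). Its analysis uses the estimates of Wei (2021) and adapts that paper's finite-difference argument for lacunary shear profiles.

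## Appendix B. Properties of the signal

We use three classical facts. First, incompressibility gives

$$\int p_a(t;\theta,x)\,dx=\int p_a(t;\theta,x)\,d\theta=1.\tag{2}$$

Second, the estimate of Nash (1958) gives

$$p_a(t;\theta,x)\le C(a^{-3/2}+L^{-3}).\tag{3}$$

We recall why $C$ is independent of the flow and of $L$. A mean-zero solution of $\partial_tf+u\cdot\nabla f=\Delta f$ has nonincreasing $L^1$ norm and satisfies $\frac{d}{dt}\|f\|_2^2=-2\|\nabla f\|_2^2$. The scale-invariant inequality $\|f\|_2^{10/3}\le C\|\nabla f\|_2^2\|f\|_1^{4/3}$ then bounds the evolution over time $a$, from $L^1$ to $L^2$, by $Ca^{-3/4}$. The adjoint equation has the same form, and composing the two bounds gives (3).

Third, for a drift bounded by one and $0<a\le1$, the Gaussian bounds of Aronson (1968), summed over periodic images, give

$$c\,a^{-3/2}e^{-C\rho(x,\theta)^2/a}\le p_a(t;\theta,x)\le C\,a^{-3/2}e^{-c\rho(x,\theta)^2/a}.\tag{4}$$

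**Lemma 1.** *The following hold for every flow and at all times.*

*(i) We have $\int G_\theta\,dx=\int G_\theta\,d\theta=\tau$. Hence $\int R_\theta\,dx\le sb$.*

*(ii) There are absolute constants $C_1\ge1$ and $\epsilon_0\in(0,1)$ such that, with $\nu=C_1s$, we have $R_\theta\le\nu$ when $\rho(x,\theta)>1$ and $R_\theta\ge4\nu$ when $\rho(x,\theta)\le\epsilon_0$.*

*(iii) If $1\le r\le\min\{2\tau,L\}$, there is a function $0\le f\le R_\theta$, supported within distance $r$ of $\theta$, with $csr\le\int f(t,x)\,dx\le sr$ and $f\le Csr^{-1/2}$.*

**Proof** Part (i) follows from (2).

If $\rho(x,\theta)>1$, we apply (4) for $a\le1$ and (3) for $a>1$. This gives $G_\theta\le C(1+\tau/L^3)\le C$. Together with $B\le s$, it determines $C_1$. If $\rho(x,\theta)\le\epsilon_0\le1/2$, integrating the lower bound in (4) over $[\epsilon_0^2,2\epsilon_0^2]$ gives $G_\theta\ge c/\epsilon_0$. Choosing $\epsilon_0$ small proves (ii).

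For (iii), take

$$f(t,x)=s\,\mathbf 1\{\rho(x,\theta)\le r\}\int_{r/200}^{r/100}e^{-a/\tau}p_a(t;\theta,x)\,da .$$

The upper bounds follow from (2) and (3). A particle of age $a\le r/100$ has moved at most $a+\sqrt2|\beta_a|$, and $\mathbf P(\sqrt2|\beta_a|>r/2)\le24a/r^2\le1/4$. Since also $e^{-a/\tau}\ge e^{-1/50}$, the lower bound follows. ∎

The next lemma is where the dimension enters. It shows that detections along a random flight do not bunch together.

**Lemma 2.** *Let $r,\Gamma\ge1$, and let $f\ge0$ satisfy $\int f(t,x)\,dx\le sr$ and $f\le\Gamma sr^{-1/2}$ at all times. Let $Z$ be uniform on a set $\Omega\subset\mathbb X$, and let $W$ be independent and uniform on the unit ball. If $nr\le L^3$, then $F=\sum_{i=1}^nf(t_0+i,Z+iW)$ satisfies*

$$\mathbf E[F^2]\le C\Gamma s\cdot\frac{nsr}{|\Omega|}.$$

**Proof** Given $W$, the density of $Z+iW$ is at most $1/|\Omega|$. Hence, for $j\ge0$, the product of the terms with indices $i$ and $i+j$ has expectation at most

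$$\frac1{|\Omega|}\int f(t_0+i,x)\,\mathbf E\big[f(t_0+i+j,x+jW)\big]\,dx .$$

For $j\le\sqrt r$, we bound the inner expectation by $\Gamma sr^{-1/2}$. For $j>\sqrt r$, the density of $jW$ on $\mathbb X$ is at most $C(j^{-3}+L^{-3})$, so the inner expectation is at most $Csr(j^{-3}+L^{-3})$. These bounds sum over $0\le j\le n$ to at most $C\Gamma s$. Integrating in $x$ and summing over $i$ completes the proof. ∎

## Appendix C. Convergence analysis

We fix the flow, the background, and $\theta$. All statements in this appendix hold conditionally on the past, whatever the starting time and the starting locations of the agents.

**Lemma 3.** *If $\theta\in Q$ and $Q$ has side $r\le2\tau$, then a probe of $Q$ produces a detection with probability at least $cs/r$.*

**Proof** Take $f$ from Lemma 1(iii), and let $F$ be its sum over the $\lfloor r\rfloor$ measurements of the probe. The measurement times do not depend on $(Z,W)$. Each location $Z+iW$ has density exactly $(5r)^{-3}$ on $3Q$, which contains the support of $f$. Therefore $cs/r\le\mathbf E[F]\le s/r$. Lemma 2 gives $\mathbf E[F^2]\le Cs^2/r$. By the Cauchy–Schwarz inequality, the detection probability is at least

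$$\mathbf E[1-e^{-F}]\ge\mathbf E\Big[\frac F{1+F}\Big]\ge\frac{\mathbf E[F]^2}{\mathbf E[F]+\mathbf E[F^2]}\ge\frac{cs}r .\qquad∎$$

**Lemma 4.** *For every $\eta>0$, the following holds once $A$ is large enough in terms of $\eta$. If some cube of $\mathcal C_0$ contains $\theta$, $r_0\le2\tau$, and $b\le4r_0n_0$, then the attempt fails with probability at most $\eta$.*

**Proof** Fix a nested sequence of dyadic cubes containing $\theta$, beginning in $\mathcal C_0$. Failure requires one of the following three events.

*A cube of this sequence is discarded.* Given the schedule and the delay, the probes at level $j$ are independent. By Lemma 3, this event has probability at most $\sum_j(1-cs/r_j)^{M_j}\le\sum_je^{-cA(j+1)}$.

*Too many cubes are kept.* Suppose level $j$ starts at time $t_0$. Because of the delay, the time of each measurement is uniform on $\Lambda$ integers within $(t_0,t_0+2\Lambda]$. For a probe of $Q$, the measurement location is independent of the delay and has density at most $(5r_j)^{-3}\mathbf 1_{7Q}$. The number of kept cubes is at most the number of detections, so

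$$\mathbf E|\mathcal K_j|\le\frac{M_jr_j}{(5r_j)^3\Lambda}\sum_{t=t_0+1}^{t_0+2\Lambda}\sum_{Q\in\mathcal C_j}\int_{7Q}R_\theta(t,x)\,dx .$$

Almost every point lies in at most $7^3$ of the sets $7Q$. Lemma 1(i) therefore gives

$$\mathbf E|\mathcal K_j|\le CA(j+1)\,b/r_j\le CA(j+1)2^jn_0 .$$

By Markov's inequality, the probability that some level keeps too many cubes is at most $\sum_jC/(A(j+1)^2)\le C/A$.

*The last cube of the sequence survives, but its candidate nearest to $\theta$ is discarded.* For large $A$, this candidate is within $\epsilon_0$ of $\theta$. Its total count in round $i$ is Poisson with mean at least $4\nu n$, where $n=\lceil Ai/s\rceil$. By the Chernoff bound, the count is below $2\nu n$ with probability at most $e^{-\nu n/2}\le e^{-Ai/2}$.

The sum of all these bounds tends to zero as $A\to\infty$. ∎

The following cost bound does not require the hypotheses of Lemma 4.

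**Lemma 5.** *With a constant $C$ depending only on $A$, the expected contribution of any attempt to $N$ is at most*

$$C\Big(\frac{n_0r_0^2/s+Ln_0^{2/3}r_0}{k}+L\log L\Big).$$

**Proof** Constants in this proof may depend on $A$. The failure rule ensures that $|\mathcal C_j|\le C(j+1)^32^jn_0$. The probes of all levels therefore have total duration at most

$$\sum_j14r_jM_j|\mathcal C_j|\le\frac{Cn_0r_0^2}s\sum_j(j+1)^42^{-j}\le\frac{Cn_0r_0^2}s .$$

Every level has $2^j\le r_0$, so $\sum_j|\mathcal C_j|^{2/3}\le Cn_0^{2/3}r_0$. There are at most $\log_2L$ levels, and each delay at most doubles the duration of its level. By (1), step 1 obeys the claimed bound.

The number $d$ of candidates is at most $Cn_0r_0\log^3(2r_0)$. Hence $d\le Cn_0r_0^2$ and $d^{2/3}\le Cn_0^{2/3}r_0$. Also $d\le CL^3$.

Let $d_i$ be the number of candidates at distance greater than one from $\theta$ that enter round $i$. By Lemma 1(ii) and the Chernoff bound, each survives that round with probability at most $e^{-Ai/3}\le1/2$. Thus, given the initial candidates, $\mathbf E[d_i]\le2^{1-i}d$.

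At most $C$ candidates lie within distance one of $\theta$. By (1), a round with $d_i\ge1$ lasts at most

$$C\Big(L+\frac{i\,d_i/s+Ld_i^{2/3}}k\Big).$$

We have $\mathbf P(d_i\ge1)\le\min\{1,2^{1-i}d\}$ and $\mathbf E[d_i^{2/3}]\le(2^{1-i}d)^{2/3}$. The expected total duration of these rounds is therefore at most $C(L\log L+(d/s+Ld^{2/3})/k)$, which obeys the claimed bound.

Finally, consider the first round with $d_i=0$. After $\lceil L\rceil$ steps, every agent is at a candidate in the unit ball around $\theta$. For the rest of the attempt, agents move only along shortest paths between such candidates. These paths stay in the ball and add nothing to $N$. ∎

**Proof of Theorem 1** Choose $A$ from Lemma 4 with $\eta=1/4$. An attempt on the whole space has $n_0=(L/r_0)^3$. By Lemma 5, its expected contribution is at most

$$C\Big(\frac{L^3}{ksr_0}+L\log L\Big).\tag{5}$$

Let $r_*$ be the largest admissible side with $r_*\le2\ell$. It exists because $\ell\ge1$, and $r_*\ge\ell/8$ because $\ell\le L$. There are at most $\log_2L$ attempts with $r_0>r_*$. Summing (5) over them gives at most $C(L^3/(ks\ell)+L\log^2L)$.

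Every attempt with $r_0\le r_*$ satisfies $r_0\le2\tau$ and $b\le L^3/\ell^2\le4r_0n_0$. Number these attempts $i=0,1,\dots$. By Lemma 4, attempt $i$ is reached with probability at most $4^{-i}$. It has $r_0\ge2^{-i}r_*$. Summing (5) with these weights gives at most $C(L^3/(ks\ell)+L\log L)$.

This proves the bound. In particular, $N<\infty$ almost surely. ∎

## Appendix D. Lower bounds

We first reduce both lower bounds to a comparison with a field that carries no information about the source.

**Lemma 6.** *Let $\bar R\ge0$ be a finite rate function that does not depend on $\theta$. Suppose that*

$$\int\Big(\sqrt{R_\theta(n,x)}-\sqrt{\bar R(n,x)}\Big)^2d\theta\le H\quad\text{for all }n\text{ and }x.$$

*Then $\mathrm{OPT}(u,B)\ge cL^3/(kH)$.*

**Proof** By conditioning on its random seed, we may assume that the policy is deterministic. Let $T=\lfloor L^3/(64kH)\rfloor$. The first step alone gives $\mathbf E[N]\ge1/2$, so we may assume $T\ge1$.

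Let $\mathbf P_\theta$ and $\bar{\mathbf P}$ be the laws of the measurements in the first $T$ steps under $R_\theta$ and $\bar R$. Let $D_\theta$ be the sum of $(\sqrt{R_\theta}-\sqrt{\bar R})^2$ over these $kT$ measurements. Let $E_\theta$ be the event that $D_\theta\le1/16$ and that the first agent is within distance one of $\theta$ in at most $T/2$ of these steps.

Under $\bar{\mathbf P}$, the trajectories do not depend on $\theta$. Two applications of Markov's inequality give

$$\frac1{L^3}\int\bar{\mathbf P}(E_\theta)\,d\theta\ge1-\frac{16kTH}{L^3}-\frac{8\pi}{3L^3}\ge\frac12 .$$

Define a third law $\tilde{\mathbf P}_\theta$. It uses $R_\theta$ until the first step at which the running sum in $D_\theta$ would exceed $1/16$, and it uses $\bar R$ from that step on. This is well defined because locations are chosen before measurements. The laws $\tilde{\mathbf P}_\theta$ and $\mathbf P_\theta$ agree on $E_\theta$.

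The Poisson mass functions $\pi_\lambda$ satisfy

$$\sqrt{\pi_\lambda(y)\pi_\mu(y)}=e^{-(\sqrt\lambda-\sqrt\mu)^2/2}\,\pi_{\sqrt{\lambda\mu}}(y).$$

We multiply this identity along a measurement sequence and sum over sequences. This gives $\sum_y(\tilde{\mathbf P}_\theta(y)\bar{\mathbf P}(y))^{1/2}\ge e^{-1/32}$. The total variation distance between these two laws is thus at most $(1-e^{-1/16})^{1/2}\le1/4$.

It follows that $\mathbf P_\theta(E_\theta)\ge\bar{\mathbf P}(E_\theta)-1/4$. Since $N\ge T/2$ on $E_\theta$, averaging over $\theta$ gives $\mathbf E[N]\ge T/8$. ∎

We now construct the masking flow. Let $w=\sqrt\ell$. Set $P_i=100^{-i}L$ for $i=1,\dots,I$, where $I$ is the first positive index with $P_I\le1$. Define

$$\alpha_i=\frac1{10}\min\Big\{\frac{P_i}w,\frac w{P_i}\Big\}^{1/2},\qquad v(z)=\sum_{i=1}^I\alpha_i\Big(\cos\frac{2\pi z}{P_i},\ \sin\frac{2\pi z}{P_i}\Big),$$

and

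$$u(t,x)=\big(\tfrac12,\ v(x_1-t/2)\big).\tag{6}$$

This field is smooth, periodic, and divergence-free. Since $\sum_i\alpha_i\le2/9$, it satisfies $|u|\le1$. It does not depend on the source's location.

We use the following consequence of Theorem 1.3 and Lemma 4.3 of Wei (2021), where $\mathrm i$ is the imaginary unit. Let $V$ be a continuous real function on a circle, and let $\psi$ be a primitive of its periodic extension. For $\delta>0$, put

$$\omega(\delta)=\inf_{z_0,c_1,c_2\in\mathbb R}\int_{z_0-\delta}^{z_0+\delta}|\psi(z)-c_1-c_2z|^2\,dz .$$

Then, for all $a\ge0$,

$$\big\|e^{-a(-\partial_z^2+\mathrm iV)}\big\|_{L^2\to L^2}\le5\exp\Big(-ca\min\Big\{\frac1{\delta^2},\frac{\omega(\delta)}\delta\Big\}\Big).\tag{7}$$

Wei's prefactor is $e^{\pi/2}$, and the rate is $(\varphi^{-1}(\delta\omega(\delta))/\delta)^2$ with $\varphi(x)=36x\tan x$. The form (7) follows from $\varphi^{-1}(y)^2\ge c\min\{1,y\}$. The statement is invariant under rescaling the circle.

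For $\xi\in(2\pi/L)\mathbb Z^2$, define $S_a^\xi=\exp(-a(|\xi|^2-\partial_z^2+\mathrm i\,\xi\cdot v))$ on $L^2(\mathbb R/L\mathbb Z)$.

**Lemma 7.** *For $\xi\ne0$ and $K=\ell|\xi|$, we have $\|S_a^\xi\|\le5e^{-\lambda_\xi a}$, where $\lambda_\xi=(c/\ell)\min\{K^{4/3},K^{4/5}\}$.*

**Proof** A primitive of $\xi\cdot v$ is $\psi(z)=\sum_iU_i\sin(2\pi z/P_i-\phi)$, where $U_i=|\xi|\alpha_iP_i/(2\pi)$ and $\phi$ is the angle of $\xi$. Fix $i$ and consider

$$\mathcal D\psi(z)=\psi(z)-2\psi(z+P_i/2)+\psi(z+P_i).$$

This operator annihilates affine functions. It also annihilates every mode of period smaller than $P_i$, since each such period divides $P_i/2$. It multiplies mode $i$ by four, giving a root mean square of $2\sqrt2\,U_i$ on any interval of length $P_i/2$.

The mode of period $100^nP_i$ has amplitude at most $1000^nU_i$, and $\mathcal D$ multiplies this amplitude by at most $\pi^2100^{-2n}$. The longer modes together contribute at most $\pi^2U_i/9$. Hence $\mathcal D\psi$ has root mean square at least $U_i$ on $[z_0-P_i,z_0-P_i/2]$.

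The $L^2$ norm of $\mathcal D\psi$ on that interval is at most four times that of $\psi-c_1-c_2z$ on $[z_0-P_i,z_0+P_i]$. Therefore $\omega(P_i)\ge P_iU_i^2/32$. By (7), $S_a^\xi$ decays at rate at least

$$|\xi|^2+c\min\{P_i^{-2},\ |\xi|^2\alpha_i^2P_i^2\}.$$

For every $P\in[1,L]$, some $P_i$ lies in $[P/100,P]$. We distinguish three cases.

- If $K\le1$, take $P=wK^{-2/3}$. This lies in $[1,L]$ because $K\ge\ell/L$. Both terms in the minimum have order $K^{4/3}/\ell$.
- If $1<K\le w^{5/2}$, take $P=wK^{-2/5}\in[1,w]$. Both terms have order $K^{4/5}/\ell$.
- If $K>w^{5/2}$, then $|\xi|^2=K^2/\ell^2\ge K^{4/5}/\ell$. ∎

The next lemma shows that particles older than $\ell$ reveal little about where they were released.

**Lemma 8.** *For the flow (6), the function $g_\theta(t,x)=\int_\ell^\infty e^{-a/\tau}(p_a(t;\theta,x)-L^{-3})\,da$ satisfies $\int g_\theta(t,x)^2\,d\theta\le C/\ell$ for all $t$ and $x$.*

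**Proof** Write $x=(x_1,x_\perp)$ and $\theta=(\theta_1,\theta_\perp)$. We pass to the coordinate $z=x_1-t/2$ and expand in the transverse variables. In terms of the kernels of $S_a^\xi$,

$$p_a(t;\theta,x)=\frac1{L^2}\sum_\xi e^{\mathrm i\xi\cdot(x_\perp-\theta_\perp)}S_a^\xi\Big(x_1-\frac t2,\ \theta_1-\frac{t-a}2\Big).$$

The two arguments of the kernel differ by $x_1-\theta_1-a/2$. With the same arguments, set

$$g^\xi(\theta_1)=\int_\ell^\infty e^{-a/\tau}\big(S_a^\xi-L^{-1}\mathbf 1\{\xi=0\}\big)\,da .$$

Parseval's identity gives $\int g_\theta^2\,d\theta=L^{-2}\sum_\xi\|g^\xi\|_2^2$.

Let $h_a(z)=L^{-1}\sum_\kappa e^{\mathrm i\kappa z-a\kappa^2}$, with $\kappa\in(2\pi/L)\mathbb Z$, be the heat kernel on the circle. For $|z|\le L/2$, it satisfies the standard estimate

$$h_a(z)\asymp(a^{-1/2}+L^{-1})\,e^{-z^2/(4a)}.\tag{8}$$

*The term $\xi=0$.* Here $S_a^0(z,z')=h_a(z-z')$. The function $g^0$ has mean zero, and its Fourier coefficient at $\kappa\neq0$ has modulus at most $L^{-1}|\tau^{-1}+\kappa^2+\mathrm i\kappa/2|^{-1}\le2/(L|\kappa|)$. Thus $\|g^0\|_2^2\le L/3$, and this term contributes at most $1/(3L)\le1/\ell$.

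*The terms $\xi\ne0$.* Write $\lambda=\lambda_\xi$. The Feynman–Kac formula gives $|S_a^\xi(z,z')|\le h_a(z-z')$. Factoring $S_a^\xi=S_{a/4}^\xi S_{a/2}^\xi S_{a/4}^\xi$ and applying Lemma 7 to the middle factor gives

$$|S_a^\xi(z,z')|\le5e^{-\lambda a/2}\|h_{a/4}\|_2^2=5e^{-\lambda a/2}h_{a/2}(0).$$

By (8), the geometric mean of these two bounds is at most $Ce^{-\lambda a/4}h_{2a}(z-z')$. Therefore

$$|g^\xi(\theta_1)|\le Ce^{-\lambda\ell/8}\int_0^\infty e^{-\lambda a/8}h_{2a}(x_1-\theta_1-a/2)\,da .$$

The Fourier coefficients of this integral have modulus $L^{-1}|\lambda/8+2\kappa^2+\mathrm i\kappa/2|^{-1}$. Hence

$$\|g^\xi\|_2^2\le\frac{Ce^{-\lambda\ell/4}}L\sum_\kappa\frac1{\lambda^2+\kappa^2}\le Ce^{-\lambda\ell/4}\Big(\frac1{L\lambda^2}+\frac1\lambda\Big).$$

We substitute the value of $\lambda$ and use $1/L\le K/\ell$. This gives $\|g^\xi\|_2^2\le C\ell\,\Phi(K)$, where $\Phi(K)=K^{-5/3}e^{-cK^{4/5}}$. The function $\Phi$ is decreasing, and $\Phi(|\cdot|)$ is integrable on $\mathbb R^2$. Comparing each lattice point with its cell yields

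$$\frac1{L^2}\sum_{\xi\ne0}\|g^\xi\|_2^2\le C\ell\int_{\mathbb R^2}\Phi(\ell|\xi|/2)\,d\xi\le\frac C\ell .\qquad∎$$

**Proof of Theorem 2** For (a), take $\bar R=B$. Since $(\sqrt{B+sG_\theta}-\sqrt B)^2\le sG_\theta$, Lemma 1(i) allows us to apply Lemma 6 with $H=s\tau$.

If $\ell=\tau$, part (b) follows from (a). Otherwise, $\ell^2=L^3/b$. We use the flow (6) and take $\bar R=sb/L^3=s/\ell^2$. Then $R_\theta=\bar R+sg_\theta+s\gamma_\theta$, where

$$\gamma_\theta=\int_0^\ell e^{-a/\tau}(p_a-L^{-3})\,da .$$

By (2), $\int|\gamma_\theta|\,d\theta\le2\ell$. Put $R'=\max\{\bar R+sg_\theta,0\}$. Since $R_\theta$ and $\bar R$ are nonnegative, we have $|R_\theta-R'|\le s|\gamma_\theta|$ and $|R'-\bar R|\le s|g_\theta|$. It follows that

$$\Big(\sqrt{R_\theta}-\sqrt{\bar R}\Big)^2\le2|R_\theta-R'|+\frac{2(R'-\bar R)^2}{\bar R}\le2s|\gamma_\theta|+2s\ell^2g_\theta^2 .$$

By Lemma 8, the integral of the right side over $\theta$ is at most $Cs\ell$. Lemma 6 with $H=Cs\ell$ completes the proof. ∎

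## Appendix E. Proof of Theorem 3

Let $q=s\tau/L^3$. The hypotheses imply $L\ge1/\delta$.

### E.1 Lower bound

It suffices to consider a deterministic policy. Let $x_1,x_2,\dots$ be the path it follows while all measurements are zero. Given $\theta$, the probability of no detection before step $n$ is $\exp(-s\sum_{i<n}G_\theta(i,x_i))$. By Jensen's inequality and Lemma 1(i), its average over $\theta$ is at least $e^{-(n-1)q}$.

The point $x_n$ is within distance one of $\theta$ with probability at most $5/L^3$. Hence step $n$ is counted in $N$ with probability at least $e^{-(n-1)q}-5/L^3$. Summing over $n\le\lceil q^{-1}\log L\rceil$ gives

$$\mathbf E[N]\ge\frac1q\Big(1-\frac1L-\frac{10\log L}{L^3}\Big),$$

which is at least $(1-\epsilon)/q$ for small $\delta$.

### E.2 Upper bound

Fix $\eta\in(0,1/10)$ and choose $A$ from Lemma 4. Constants below may depend on $\eta$, and $\delta$ is small in terms of $\eta$.

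The policy works in cycles. It takes $\lceil L\rceil$ steps to reach a uniform point $Z\in\mathbb X$. It then measures at $Z+iW$ for $i=1,\dots,n$, where $n=\lceil L/\eta\rceil$ and $W$ is independent and uniform on the unit ball. If there is a detection, it runs an attempt on the dyadic cubes of side $r_0\in(\tau,2\tau]$ that meet the ball of radius $6\tau/\eta$ around the first detection. A new cycle begins if there is no detection or if the attempt fails.

Fix $\theta$ and define

$$f(t,x)=s\,\mathbf 1\{\rho(x,\theta)\le6\tau/\eta\}\int_{\eta\tau}^{\tau/\eta}e^{-a/\tau}p_a(t;\theta,x)\,da .$$

The ages in this integral carry at least a fraction $1-2\eta$ of the signal. For each of them, $\mathbf P(\sqrt2|\beta_a|>5\tau/\eta)\le\eta$. Thus $(1-3\eta)s\tau\le\int f\,dx\le s\tau$. By (3), $f\le Cs\tau^{-1/2}$.

Let $F$ be the sum of $f$ along the flight. Every measurement location is uniform on $\mathbb X$, so $\mathbf E[F]\ge(1-3\eta)nq$. Lemma 2, with $r=\tau$ and $\Omega=\mathbb X$, gives $\mathbf E[F^2]\le Csnq$.

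For the analysis, split each measurement into independent Poisson counts with means $f$ and $R_\theta-f$. The first kind produces a detection with probability at least

$$\mathbf E[F]-\tfrac12\mathbf E[F^2]\ge(1-4\eta)nq .$$

The second kind produces one with probability at most $3\eta nq$. With probability at least $(1-7\eta)nq$, the cycle therefore launches an attempt whose cubes contain $\theta$. Since $b=\tau\le4r_0n_0$, Lemma 4 applies. Given the past, each cycle is the last with probability at least $(1-8\eta)nq$.

An attempt is launched with probability at most $nq$, and it has $n_0\le C$. By Lemma 5, the expected contribution of a cycle to $N$, given the past, is at most

$$\lceil L\rceil+n+Cnq\Big(\frac{\tau^2}s+L\tau+L\log L\Big)\le(1+2\eta+C\delta^2)\,n\le(1+3\eta)\,n .$$

Summing over cycles gives

$$\mathbf E[N]\le\frac{1+3\eta}{1-8\eta}\cdot\frac1q$$

for every flow and every $\theta$. Taking $\eta$ small in terms of $\epsilon$ completes the proof. ∎
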